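# Logistic Gaussian Process Posteriors Select the Worst-Fitting Base Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker (2026) conducts Bayesian inference on conditional moment equalities with a prior that perturbs a parametric base density by a Matérn process, evaluated at the base model's own probability integral transform. I ask what the posterior learns about the base parameter. For smooth data-generating processes and a compact base family, I derive the leading term of the log marginal likelihood, with its exact constant. The posterior concentrates on the base density *farthest* from the truth in Rényi divergence, and a correctly specified parameter is the one discarded fastest. With an unrestricted Gaussian regression base, the posterior leaves every compact set. This drift can destroy structural inference. In a lognormal regression for which the base model and the moment restriction are both correct, the posterior for the structural parameter converges to a corner of the parameter space.

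## 1. Introduction

### 1.1. Overview

Nonparametric priors are often centered on a parametric model. A leading construction for the conditional density of $W\in\mathbb R^{d_w}$ given $Z\in[0,1]^{d_z}$ is

$$p_{\theta,B}(w|z)=f_\theta(w|z)\,\frac{\exp B(F_{\theta,z}(w),z)}{\int_{[0,1]^{d_w}}\exp B(u,z)\,du}.\tag{1}$$

Here $f_\theta$ is a base density, $F_{\theta,z}$ collects its successive conditional distribution functions, and $B$ is a Gaussian process (GP) on $[0,1]^d$, with $d=d_w+d_z$. Walker (2026) maps the posterior for (1) into a posterior for the parameter $\gamma$ of a restriction $E[g(W,Z,\gamma)|Z]=0$, and proves a Bernstein–von Mises theorem (BvM) for it.

His conditions hold uniformly over a compact set of base parameters, so his analysis never has to locate $\theta$. Where does $\theta$ go? It is not identified, because $B$ can offset a change in it. One might still expect the posterior to favor base densities that need little correction. Walker's sampler is built on that expectation, since it proposes $\theta$ from the posterior of the base model alone. I show that the opposite happens, in three results.

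The first result is an expansion of the marginal likelihood. Let $B$ be a Matérn process of regularity $\alpha>0$, and put $s=d/(2\alpha+d)$. Relative to the true density $p_0$, the log marginal likelihood of $\theta$ is, to first order, an explicit constant times

$$-n^s\int\rho(z)^s\int p_0(w|z)^s f_\theta(w|z)^{1-s}\,dw\,dz,$$

where $\rho$ is the density of $Z$. The inner integral is largest when $f_\theta=p_0$. Agreement with the truth is therefore penalized, and the posterior selects the worst available fit.

The second result concerns the Gaussian regression base and the normal–inverse-gamma prior of Walker's application. In that family the fit can be made arbitrarily bad. I show that the posterior leaves every compact set, even if the data come from a Gaussian regression.

The third result shows that this matters for $\gamma$. For scalar $W$, the base standard deviation diverges polynomially. The GP must then suppress the tails of a very diffuse base density, and it can fail to do so. In an exponential regression with lognormal errors, the posterior for $\gamma$ is inconsistent. With one covariate and the Matérn-3/2 kernel, this happens for every value of the error variance.

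### 1.2. Literature

One related literature is on logistic GP priors, which originate with Leonard (1978) and Lenk (1988). Centering through the distribution function appears in Verdinelli and Wasserman (1998), and Tokdar, Zhu and Ghosh (2010) treat conditional densities. The theory largely concerns contraction rates for the density (van der Vaart and van Zanten, 2008; Castillo, 2008; Kim et al., 2026). The closest discussion of my question that I know is in Tokdar, Jiang and Cunningham (2022). They prove consistency for an identified tail index, and they leave an unidentified base scale free so that the posterior can choose a flat correction. They do not derive a limit for that scale. Their GP has random hyperparameters and is not covered here.

A second literature studies GP marginal likelihoods. Seeger, Kakade and Foster (2008) bound the regret of GP prediction by a log determinant and apply the eigenvalue asymptotics of Widom (1963). I borrow that use of Widom's theorem. Rousseau and Szabó (2017) characterize marginal likelihood maximizers through rates. Rates cannot answer the present question, since all $\theta$ in a compact family share one rate. Matching upper and lower constants are needed, and I obtain them for a non-Gaussian likelihood and every $\alpha>0$.

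A third literature concerns posterior limits in nonstandard situations. Misspecified parametric posteriors select the best fit in Kullback–Leibler divergence (Berk, 1966). In regular partially identified models, the posterior reproduces the conditional prior on the identified set (Poirier, 1998; Moon and Schorfheide, 2012). Neither pattern occurs here. Other failures of consistency for finite-dimensional parameters are given by Diaconis and Freedman (1986) and Li, Lin and Dunson (2019).

### 1.3. Outline

Section 2 fixes notation. Section 3 treats compact base families, and Section 4 treats the Gaussian base and the structural parameter. Section 5 concludes. All proofs are in the Appendix.

## 2. Bayesian Inference Framework

**Assumption 1.** The observations $(W_i,Z_i)$ are i.i.d. in $\mathcal W\times\mathcal Z$, where $\mathcal W$ is a product of $d_w\ge1$ intervals and $\mathcal Z=[0,1]^{d_z}$ with $d_z\geq1$. The densities $p_0(w|z)$ and $\rho(z)$ are positive and continuous.

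Under $f_\theta$, each $W_j$ has a positive continuous density given $(W_1,\dots,W_{j-1},Z)$. The $j$th coordinate of $F_{\theta,z}$ is the corresponding distribution function. Given $Z=z$, the transformed observation $U=F_{\theta,Z}(W)$ has true density $e^{b_\theta(\cdot,z)}$, where

$$b_\theta(u,z)=\log (p_0/f_\theta)\big(F_{\theta,z}^{-1}(u)\,\big|\,z\big).$$

Let $T=[0,1]^d$, and let $V$ be the Matérn process on $T$ with covariance

$$\int_{\mathbb R^d} e^{i\omega'(t-t')}(1+\|\omega\|^2)^{-\alpha-d/2}\,d\omega .$$

Another fixed amplitude or length scale would change only constants. The prior is $\Pi_\Theta\otimes\Pi_{\mathcal B}$, where $\Pi_{\mathcal B}$ is the law of $V$ given $\|V\|_\infty\le\bar B$ for some $\bar B\in(0,\infty]$. I write $\Pi_n$ for the posterior. Its $\theta$-marginal is proportional to $\mathcal M_n(\theta)\,d\Pi_\Theta(\theta)$, where

$$\mathcal M_n(\theta)=\int\prod_{i=1}^n\frac{p_{\theta,B}(W_i|Z_i)}{p_0(W_i|Z_i)}\,d\Pi_{\mathcal B}(B).$$

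The structural estimand is Walker's. Given a conditional density, let $m(z,\gamma)=E[g|Z=z]$ and $\Sigma(z,\gamma)=E[gg'|Z=z]$. Then $\gamma_n$ is the limit of the recursion

$$\gamma_{n,r}=\arg\min_{\gamma\in\Gamma}\sum_{i=1}^n m(Z_i,\gamma)'\,\Sigma^{-1}(Z_i,\gamma_{n,r-1})\,m(Z_i,\gamma).\tag{2}$$

Convergence of random quantities is in probability under the true law $P_0$ of the data.

## 3. The Posterior for the Base Parameter

### 3.1. Assumptions

Let $S^\alpha$ denote the $L^2$-Sobolev space of order $\alpha$ on $T$.

**Assumption 2.** $\Theta\subset\mathbb R^{d_\theta}$ is compact and is the support of $\Pi_\Theta$. For some $L<\infty$, $\|\log f_\theta-\log f_{\theta'}\|_\infty\le L\|\theta-\theta'\|$ on $\Theta$.

**Assumption 3.** The map $\theta\mapsto b_\theta$ is continuous into both $C(T)$ and $S^\alpha$, and $\sup_\theta\|b_\theta\|_\infty<\bar B$.

Assumption 2 is essentially Walker's condition on the base family. Assumption 3 asks that the truth be at least as smooth as the prior in the Sobolev sense. For large $\bar B$, it holds in his Matérn example whenever the true smoothness exceeds $\alpha$.

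### 3.2. Main Result

Let $\mathrm{vol}_d$ be the volume of the unit ball in $\mathbb R^d$, and define

$$A(\theta)=\int_T(\rho\, e^{b_\theta})^s=\iint\rho^s\,p_0^s\,f_\theta^{1-s}\,dw\,dz,\qquad c_*=\frac{\pi\,\mathrm{vol}_d}{2(2\pi)^{d(1-s)}\sin(\pi s)}.$$

The quantity $-(1-s)^{-1}\log A(\theta)$ is the Rényi divergence of order $s$ between the true joint density and the base model with uniform $Z$.

**Theorem 1.** *If Assumptions 1–3 hold, then, for every $\alpha>0$,*

$$\sup_{\theta\in\Theta}\big|n^{-s}\log\mathcal M_n(\theta)+(1-s)c_*A(\theta)\big|\longrightarrow0 .$$

**Corollary 1.** *Under the same assumptions, every nonempty relatively open $O\subseteq\Theta$ satisfies*

$$n^{-s}\log\Pi_n(\theta\in O)\longrightarrow-(1-s)c_*\Big(\inf_OA-\min_\Theta A\Big).$$

*Hence the posterior concentrates on $\Theta^*=\arg\min A$, the set where the Rényi divergence is largest. If $p_0=f_{\theta_0}$, then $\theta_0$ maximizes $A$, and $\theta_0\notin\Theta^*$ unless every $f_\theta$ equals $p_0$.*

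**Example 1.** Let $f_\theta(w|z)$ be the logistic density with location $\theta\in[-1,2]$, and let the data be logistic with location $0$. Then $b_\theta(u,z)=\theta-2\log(1-u+e^\theta u)$, so the assumptions hold for large $\bar B$. The function $A$ is even and log-concave, with a strict maximum at $0$. The posterior for $\theta$ therefore converges to a point mass at $2$.

### 3.3. Comments about the Main Result

The intuition is a parameter count. Where the transformed data have density $q$, the GP resolves about $(nq)^s$ features per unit volume, and each feature lowers the marginal likelihood. Since $s<1$, the total is largest when the transformed data are spread evenly, which is what a correct base model achieves. A poor base model packs them into a small part of the cube. The GP must then learn a nonzero $b_\theta$, but for smooth $b_\theta$ this costs only $o(n^s)$.

There is also a consequence for computation.

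**Corollary 2.** *Let Assumptions 1–3 hold, and suppose that no minimizer of $E\log(p_0/f_\theta)$ lies in $\Theta^*$. Consider a sampler that starts $\theta$ at the base-model maximum likelihood estimate and changes it only by accepting proposals drawn from the base-model posterior, one per iteration. For some $c>0$, its total variation distance from $\Pi_n$ tends to one, uniformly over the first $e^{cn}$ iterations.*

This is the $\theta$-update in Walker's Appendix B. He runs it on a finite-node approximation of $B$. Corollary 2 concerns the full GP, for which his asymptotic theory is stated.

## 4. The Gaussian Base and the Structural Parameter

### 4.1. Setup and Assumptions

In this section $\mathcal W=\mathbb R^{d_w}$ and $\bar B=\infty$. Under $f_\theta$, the variable $W_j$ is conditionally normal with mean $\mu_j'(1,Z',W_1,\dots,W_{j-1})'$ and standard deviation $\xi_j>0$. The parameter is $\theta=(\mu,\xi)$. Put

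$$\Theta_\sigma=\{\|\mu\|\le1,\ \sigma\le\xi_j\le2\sigma\text{ for all }j\}.$$

**Assumption 4.** The function $\log p_0$ is smooth, and it and each of its derivatives are bounded by a polynomial in $\|w\|$. For every $k$, $\sup_zE[\|W\|^k|Z=z]<\infty$.

**Assumption 5.** For some $k$, $\Pi_\Theta(\Theta_\sigma)\ge\sigma^{-k}$ for all large $\sigma$.

Assumption 4 covers Gaussian regressions with smooth mean and nonsingular smooth covariance. Assumption 5 holds for the normal–inverse-gamma prior in Walker's application.

### 4.2. Divergence of the Base Parameter

**Theorem 2.** *Let Assumptions 1, 4 and 5 hold, and let $\alpha>0$. For every compact set $K$ of base parameters there is $c>0$ such that $\Pi_n(\theta\in K)\le e^{-cn^s}$ with probability tending to one.*

### 4.3. Inconsistency for the Structural Parameter

Let $d_w=1$, $d_z\le3$ and $\tilde Z=(1,Z')'$. Suppose that $W|Z\sim\mathcal N(\mu_0'\tilde Z,\xi_0^2)$, so the base model is correct. For $\lambda>0$, consider

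$$g(W,Z,\gamma)=e^{\lambda W}-\exp(\gamma'\tilde Z).\tag{3}$$

This is a log-linear model estimated in levels, as recommended by Santos Silva and Tenreyro (2006). The restriction $E[g|Z]=0$ has a unique solution $\gamma_0$. Let $\Gamma$ be a compact rectangle with $\gamma_0$ in its interior, and let $\bar\gamma$ be its upper corner.

**Theorem 3.** *In this setting, let Assumptions 1 and 5 hold. Suppose that $\Pi_\Theta$ is supported on $\{\xi\ge\underline\xi,\ \|\mu\|\le R\xi\}$ for some $\underline\xi>0$ and $R<\infty$.*

1. *For some $c>0$, $\Pi_n\big(\xi\ge cn^{d/(10\alpha+4d)}\big)\to1$. If $\alpha>2$, this order is exact: $\Pi_n\big(\xi\le Cn^{d/(10\alpha+4d)}\big)\to1$ for some $C$.*
2. *There is $\lambda_0<\infty$ such that, for every $\lambda>\lambda_0$,*
$$\Pi_n\big(\text{the recursion (2) converges and }\gamma_n=\bar\gamma\big)\longrightarrow1 .$$
3. *If $2\alpha+d_z\le4$, one can take $\lambda_0=0$.*

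The theorem applies to the normal–inverse-gamma prior after removing a set of arbitrarily small prior probability, and the true base parameter may lie in the interior of what remains. Part 3 includes $\alpha=3/2$ with $d_z=1$, which satisfies the usual condition $\alpha>d/2$. The estimation problem itself is regular, and nonlinear least squares is $\sqrt n$-consistent for $\gamma_0$.

Theorem 3 does not contradict Walker's BvM. He verifies its conditions assuming that $\mathcal W$ and $\Theta$ are compact and that $\bar B$ is finite. The theorem shows that once these three restrictions are dropped, even consistency can fail.

## 5. Conclusion and Extensions

In (1), the base parameter sets both the center of the prior and the coordinates in which the GP operates. For smooth data the second role dominates. It pushes the base model away from the truth, and the resulting tails can determine the posterior for a structural parameter.

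The results have three limits. They are asymptotic, and the divergence in Theorem 3 is slow. They concern a full Matérn process with fixed hyperparameters, so they leave open random hyperparameters and growing node sets. Finally, Theorem 3 uses the exponential growth of (3). It does not show that the posterior fails for the linear moments in Walker's application.

## Appendix A. Notation and Cited Results

The symbols $\mathbb P$ and $\mathbb E$ refer to $V$, with the data held fixed. The constants $c,C>0$ may change from line to line. Fix $a\in(0,\min\{\alpha,1\})$.

For a given $\theta$, put $X_i=(F_{\theta,Z_i}(W_i),Z_i)$, $E_zv=\int v(u,z)e^{b_\theta(u,z)}du$ and $\bar v=v-E_zv$. The log likelihood ratio of $p_{\theta,B}$ to $p_0$ is

$$\ell_n(B)=\sum_i\Big\{(B-b_\theta)(X_i)-\log\int e^{B(u,Z_i)}du\Big\}.$$

I use the following known results.

**(F1) Matérn process.** The reproducing kernel Hilbert space $\mathcal H$ of $V$ is $S^{\alpha+d/2}$, with an equivalent norm, and the paths lie in $C^{\alpha'}$ for every $\alpha'<\alpha$ (van der Vaart and van Zanten, 2011). Their norms in these spaces have Gaussian tails, by Fernique's theorem. Every centered sup-norm ball has positive probability.

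**(F2) Shifts.** For $h\in\mathcal H$, the Cameron–Martin formula reads
$$\mathbb E\,G(V)=\mathbb E\big[G(h+V)e^{-\langle h,V\rangle_{\mathcal H}-\|h\|_{\mathcal H}^2/2}\big].$$
With Anderson's inequality, it gives $\mathbb E[G(V)e^{-\langle h,V\rangle_{\mathcal H}}]\le e^{\|h\|_{\mathcal H}^2/2}\,\mathbb E\,G(V)$ for even log-concave $G$.

**(F3) Gaussian correlation** (Royen, 2014). If $G_1,G_2\ge0$ have closed, symmetric, convex superlevel sets, then $\mathbb E[G_1G_2]\ge\mathbb E G_1\,\mathbb E G_2$.

**(F4) Eigenvalues** (Widom, 1963). Let $q$ be positive and continuous on $T$. As $x\downarrow0$, the number of squared singular values of the embedding $\mathcal H\to L^2(q)$ that exceed $x$ is asymptotic to $\mathrm{vol}_d(2\pi)^{-d(1-s)}x^{-s}\int q^s$.

**(F5) Concentration** (Talagrand, 1996). Let $Y_i$ be independent centered elements of a Hilbert space, with $\|Y_i\|\le b$ and $\sum_iE\langle Y_i,v\rangle^2\le\|v\|^2$ for all $v$. Then $D=\|\sum_iY_i\|$ satisfies
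$$P(|D-ED|>x)\le C\exp\{-cx^2/(1+bED+bx)\}.$$

**(F6) Sieves** (van der Vaart and van Zanten, 2008, Theorem 2.1). Suppose that a centered Gaussian element of a separable Banach space has norm below $\varepsilon$ with probability at least $e^{-N}$, where $N\ge1$. Then some set of probability at least $1-e^{-2N}$ is covered by $e^{12N}$ balls of radius $3\varepsilon$.

**(F7) Le Cam's tests** (Ghosal and van der Vaart, 2017, Appendix D). Suppose that $\iint(\sqrt p-\sqrt{p_0})^2\rho\ge x$ for all $p$ in a convex set of conditional densities. Then some test of $p_0$ against that set has both error probabilities at most $e^{-nx/2}$.

## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 1

I suppress $\theta$ where possible. Write $\ell_n(b+v)=\Delta(v)-\Lambda(v)$, where

$$\Delta(v)=\sum_i\bar v(X_i),\qquad\Lambda(v)=\sum_i\log E_{Z_i}e^{\bar v}.$$

Let $J(v,v')=\sum_iE_{Z_i}[\bar v\bar v']$, $J(v)=J(v,v)$ and $m_n=n^{s/4}$. Give $\mathcal H$ the equivalent Hilbert norm

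$$\|v\|_n^2=\|v\|_{\mathcal H}^2+J(v)+m_n\|v\|_{L^2}^2 .$$

Define $\hat v\in\mathcal H$ by $\langle\hat v,v\rangle_n=\Delta(v)$ for all $v\in\mathcal H$. If $\mathsf J$ and $\mathsf M$ are the trace-class operators on $\mathcal H$ that represent $J$ and $\|\cdot\|_{L^2}^2$, set

$$\Psi_n(\tau)=-\log\mathbb E\,e^{-\tau J(V)/2-m_n\|V\|_{L^2}^2/2}=\tfrac12\log\det(I+\tau\mathsf J+m_n\mathsf M).$$

Three lemmas precede the proof.

**Lemma 1.** *For each $\tau>0$, uniformly in $\theta$,*
$$n^{-s}\Psi_n(\tau)\to c_*A(\theta)\tau^s\qquad\text{and}\qquad n^{-s}\Psi_n'(1)\to sc_*A(\theta).$$

*Proof.* **Step 1 (population version).** Put $q=\rho e^b$ and $\psi(x)=-\log\mathbb E\exp(-\frac x2\int\bar V^2q)$. By (F4), the singular values of the embedding $\mathcal H\to L^2(q)$ have exact order $k^{-1/(2s)}$.

Those of $v\mapsto E_zv$ are $o(k^{-1/(2s)})$. To see this, replace $e^b$ in $E_z$ by a smooth function uniformly within $\eta$ of it. The resulting operator factors through $S^{\alpha+d/2}(\mathcal Z)$, so its singular values are $O(k^{-(\alpha+d/2)/d_z})$, and $d_z<d$. The remainder is the embedding followed by an operator of norm at most $C\eta$, and $\eta$ is arbitrary.

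By Ky Fan's inequalities for singular values of sums, the counting function $\nu$ of the squared singular values of $v\mapsto\bar v$ also satisfies (F4). Since $\int_0^\infty y^{-s}(1+y)^{-1}dy=\pi/\sin(\pi s)$,

$$\psi(x)=\frac12\int_0^\infty\frac{x\,\nu(y)}{1+xy}\,dy\sim c_*A(\theta)x^s\qquad(x\to\infty).$$

**Step 2 (random design).** Let $\Psi_n^0$ be $\Psi_n$ with $m_n$ replaced by zero. Then $0\le\Psi_n-\Psi_n^0\le m_n\operatorname{tr}\mathsf M=o(n^s)$. Since $\Psi_n^0$ is concave in $J$, Jensen's inequality gives $E\Psi_n^0(\tau)\le\psi(n\tau)$.

For the other direction, let $S=\{\|V\|_\infty\le\delta\}$. By (F3),
$$e^{-\Psi_n^0(\tau)}\le\mathbb E[e^{-\tau J(V)/2};S]/\mathbb P(S).$$
On $S$, each summand of $J(V)$ is at most $\delta^2$. Integrate over the independent $Z_i$, using $e^{-y}\le1-ye^{-y_0}$ for $0\le y\le y_0$. This gives
$$Ee^{-\Psi_n^0(\tau)}\le\mathbb P(S)^{-1}\exp\{-\psi(n\tau e^{-\tau\delta^2})\}.$$
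By Markov's inequality and $\delta\downarrow0$, $n^{-s}\Psi_n^0(\tau)\ge c_*A\tau^s-o_P(1)$. This variable is nonnegative and its mean is at most $c_*A\tau^s+o(1)$, so it converges in probability.

**Step 3 (uniformity).** A variance is a minimum of mean squares. Hence $\|b_\theta-b_{\theta'}\|_\infty\le\eta$ implies $e^{-\eta}J_\theta\le J_{\theta'}\le e^\eta J_\theta$. Compactness of $\Theta$ and monotonicity in $\tau$ give uniform convergence. The claim for $\Psi_n'(1)$ follows by bounding the derivative of the concave function $\Psi_n$ between difference quotients. ∎

**Lemma 2.** *There are $b_n\in\mathcal H$ such that, uniformly in $\theta$, the error $e_n=b_n-b$ satisfies $\|e_n\|_\infty\to0$ and $\|b_n\|_{\mathcal H}^2+n\|e_n\|_{L^2}^2=o(n^s)$.*

*Proof.* Extend $b$ to $\mathbb R^d$ by Stein's operator, which is bounded in both the sup norm and the $S^\alpha$ norm. Convolve at bandwidth $n^{-1/(2\alpha+d)}$ with a kernel whose Fourier transform is smooth, compactly supported and equal to one near zero. The family $\{b_\theta\}$ is compact in $C(T)$, so $\|e_n\|_\infty\to0$ uniformly. By Plancherel's theorem,

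$$n^{-s}\big(\|b_n\|_{\mathcal H}^2+n\|e_n\|_{L^2}^2\big)\le\int|\hat b(\omega)|^2(1+\|\omega\|^2)^\alpha k_n(\omega)\,d\omega,$$

where the $k_n$ are uniformly bounded, do not depend on $\theta$, and tend to zero pointwise. The integral tends to zero uniformly on compact subsets of $S^\alpha$. ∎

**Lemma 3.** *Fix $\delta>0$ and $C_1<\infty$. There is $c>0$ such that, for large $n$ and every $\theta$, the probability that $\Psi_n'(1)\le C_1n^s$ but*

$$\|\hat v\|_\infty\le\delta/2,\qquad\big|\|\hat v\|_n^2-2\Psi_n'(1)\big|+|\Delta(e_n)|\le\delta n^s,\qquad J(e_n)\le\delta^2n^s\tag{4}$$

*fails is at most $e^{-n^c}$.*

*Proof.* The bounds on $\Delta(e_n)$ and $J(e_n)$ follow from Lemma 2 and Bernstein's inequality. For the others, condition on the $Z_i$.

The interpolation inequality $\|v\|_\infty\le C\|v\|_{L^2}^{1-s}\|v\|_{\mathcal H}^s$ gives $\|v\|_\infty\le\eta_n\|v\|_n$, with $\eta_n=Cm_n^{-(1-s)/2}$. Write $\hat v=\sum_iY_i$, where $\langle Y_i,v\rangle_n=\bar v(X_i)$. The $Y_i$ are independent and centered, with
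$$\|Y_i\|_n\le2\eta_n,\qquad\sum_iE\langle Y_i,v\rangle_n^2=J(v)\le\|v\|_n^2.$$

Thus $\hat v(t)$ has variance at most $\eta_n^2$ and summands bounded by $2\eta_n^2$. Bernstein's inequality gives $P(|\hat v(t)|>\delta/4)\le2e^{-c/\eta_n^2}$. Since $\|\hat v\|_{C^a}\le C\|\hat v\|_n\le Cn$, a grid of polynomial size yields the sup-norm bound.

Finally, $E\|\hat v\|_n^2=\operatorname{tr}\{(I+\mathsf J+m_n\mathsf M)^{-1}\mathsf J\}=2\Psi_n'(1)$. By (F5), $\|\hat v\|_n$ has variance $O(1+\eta_nn^{s/2})=o(n^s)$. Also by (F5), a deviation from its mean by a fixed multiple of $n^{s/2}$ has probability at most $e^{-n^c}$. ∎

*Proof of Theorem 1.* Step 1 recenters the integral. Steps 2 and 3 bound it from below and above, and Step 4 makes the result uniform.

Fix a small $\delta>0$. In Steps 1–3, assume that $n$ is large, $\Psi_n'(1)\le C_1n^s$, and (4) holds. Put $S=\{\|V\|_\infty\le\delta/2\}$ and $x=e_n+\hat v$.

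**Step 1.** Let $h\in\mathcal H$ represent the functional $v\mapsto\langle b_n,v\rangle_{\mathcal H}-m_n\langle\hat v,v\rangle_{L^2}$. Then $\|h\|_{\mathcal H}^2=o(n^s)$. By the definition of $\hat v$,
$$\langle b_n+\hat v,V\rangle_{\mathcal H}=\langle h,V\rangle_{\mathcal H}+\Delta(V)-J(\hat v,V).$$
Shifting by $b_n+\hat v$ in (F2) therefore gives

$$\mathcal M_n=\frac{e^{R_n}}{\mathbb P(\|V\|_\infty\le\bar B)}\,\mathbb E\Big[e^{J(\hat v,V)-\langle h,V\rangle_{\mathcal H}-\Lambda(x+V)};\ \|b+x+V\|_\infty\le\bar B\Big],\tag{5}$$

where $R_n=\Delta(x)-\frac12\|b_n+\hat v\|_{\mathcal H}^2$. Since $\Delta(\hat v)=\|\hat v\|_n^2=O(n^s)$, Lemma 2 and (4) imply

$$\big|R_n-\tfrac12J(\hat v)-\Psi_n'(1)\big|+|J(x)-J(\hat v)|\le C\delta n^s.\tag{6}$$

**Step 2.** On $S$, the constraint in (5) holds and $\|\overline{x\pm V}\|_\infty\le3\delta$. Hence
$$\tfrac12\{\Lambda(x+V)+\Lambda(x-V)\}\le\tfrac12e^{3\delta}\{J(x)+J(V)\}.$$
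Restrict (5) to $S$ and average the integrand over $\pm V$. The linear terms cancel on applying the arithmetic–geometric mean inequality. Using (F3) and (6),

$$\log\mathcal M_n\ge\Psi_n'(1)-\Psi_n(e^{3\delta})-C\delta n^s.\tag{7}$$

**Step 3.** The upper bound must cover paths on which $\Lambda$ is far from quadratic. Define

$$\mathcal K(v)=\sum_i\sup\Big\{E_{Z_i}\big[\varphi v-\tfrac12\varphi^2\big]:E_{Z_i}\varphi=0,\ |\varphi|\le\delta\Big\}.$$

This functional is even, convex and continuous, and it equals $J/2$ on $S$.

Suppose that $E_z\zeta=0$ and $|\zeta|\le2\delta$. Then $(1+\zeta)\log(1+\zeta)\le\zeta+(\frac12+\delta)\zeta^2$. Jensen's inequality under the density $(1+\zeta)e^b$ gives, for every $y$,
$$\log E_ze^{\bar y}\ge E_z[\zeta y]-(\tfrac12+\delta)E_z\zeta^2.$$
Take $y=x+V$ and $\zeta=\bar{\hat v}+\tau\varphi$, with $\tau=1/(1+8\delta)$. Use the inequalities $\zeta\bar e_n\ge-\delta\zeta^2-\bar e_n^2/(4\delta)$ and $\zeta^2\le2\bar{\hat v}^2+2\tau^2\varphi^2$. Maximizing over $\varphi$ and summing over $i$ yields

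$$\Lambda(x+V)\ge(\tfrac12-4\delta)J(\hat v)+J(\hat v,V)+\tau\mathcal K(V)-J(e_n)/(4\delta).$$

By (F2) and then (F3),

$$\mathbb E\,e^{-\langle h,V\rangle_{\mathcal H}-\tau\mathcal K(V)}\le e^{\|h\|_{\mathcal H}^2/2}\,\frac{\mathbb E[e^{-\tau J(V)/2};S]}{\mathbb P(S)}\le e^{-\Psi_n(\tau)+o(n^s)}.$$

Substituting into (5) and using (6),

$$\log\mathcal M_n\le\Psi_n'(1)-\Psi_n\big(1/(1+8\delta)\big)+C\delta n^s.\tag{8}$$

**Step 4.** Take an $n^{-4/a}$-net of $\Theta$ of polynomial size. By Lemmas 1 and 3 and a union bound, (7) and (8) hold at every net point with probability tending to one. On the net, Lemma 1 then gives $|n^{-s}\log\mathcal M_n+(1-s)c_*A|\le C\delta$.

Each coordinate of $F_{\theta,z}$ is a ratio of integrals of $f_\theta$, so it is uniformly Lipschitz in $\theta$ by Assumption 2. Let $\|\theta-\theta'\|\le n^{-4/a}$. If $\|B\|_{C^a}\le n^2$, the log likelihoods at $\theta$ and $\theta'$ differ by $O(1/n)$. The remaining $B$ contribute at most $e^{-n^2}$ to $\mathcal M_n$, by (F1) and the bound $\ell_n(B)\le n(C+2\|B\|_\infty)$. Therefore $\mathcal M_n(\theta)\le2\mathcal M_n(\theta')+e^{-n^2}$, and the same holds with $\theta$ and $\theta'$ exchanged. This extends the estimate to $\Theta$. Let $\delta\downarrow0$. ∎

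### B.2. Proofs of Corollaries

*Proof of Corollary 1.* The function $A$ is continuous and $\Pi_\Theta$ has full support. Theorem 1 thus gives $n^{-s}\log\int_O\mathcal M_n\,d\Pi_\Theta\to-(1-s)c_*\inf_OA$. Subtract the same limit for $O=\Theta$. Concentration follows by taking $O=\{A>\min A+\eta\}$. Finally, Hölder's inequality gives $A(\theta)\le\int\rho^s$, with equality exactly when $f_\theta=p_0$. ∎

*Proof of Corollary 2.* Choose a compact neighborhood $O$ of $\Theta^*$ that contains no minimizer of $E\log(p_0/f_\theta)$. By the uniform law of large numbers, with probability tending to one, the starting value lies outside $O$ and the proposal gives $O$ mass at most $e^{-2cn}$. The sampler then enters $O$ within $e^{cn}$ iterations with probability at most $e^{-cn}$. Meanwhile $\Pi_n(\theta\in O)\to1$. ∎

## Appendix C. Proofs for Section 4

### C.1. Technical Lemmas

For $1\le\sigma\le n^{s/d}$, put
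$$N=N(\sigma)=n^s\sigma^{s-1},\qquad\varepsilon=(n\sigma)^{-\alpha/(2\alpha+d)}.$$
Uniformly over this range,

$$N=n\varepsilon^2=\sigma^{-1}\varepsilon^{-d/\alpha}\ge n^{s/2},\qquad\sigma\varepsilon^{1/\alpha}\to0,\qquad\varepsilon^{-(d-1)/\alpha}=o(N).\tag{9}$$

**Lemma 4.** *Suppose that a closed set $D\subseteq T$ meets at most $C(l\,2^{kd}+2^{k(d-1)})$ dyadic cubes of side $2^{-k}$, for every $k\geq0$. Then, for $0<\eta\le1$,*
$$-\log\mathbb P\big(\sup\nolimits_D|V|<\eta\big)\le C'\big(l\,\eta^{-d/\alpha}+\eta^{-(d-1)/\alpha}\big),$$
*where $C'$ depends only on $C$, $\alpha$ and $d$.*

*Proof.* On a dyadic cube $Q$ of side $2^{-k}$, let $I_Q$ be tensor Lagrange interpolation of a fixed degree above $\alpha+d/2$. Sobolev embedding and the Bramble–Hilbert lemma give $\sup_Q|h-I_Qh|\le C2^{-k\alpha}\|h\|_{\mathcal H}$.

Let $Q'$ be the parent of $Q$, with $I_{Q'}=0$ if $Q=T$. The standard deviation of a linear functional of $V$ equals its norm on $\mathcal H$. So the values of $I_QV-I_{Q'}V$ at the nodes of $Q$ are centered normal, with standard deviation at most $C2^{-k\alpha}$.

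Choose $k_0\geq0$ with $2^{-k_0\alpha}\asymp\eta$. If these values are at most $c\eta2^{-|k-k_0|\alpha/2}$ in absolute value for all $Q$ that meet $D$, then telescoping gives $\sup_D|V|<\eta$. By (F3), the probability of this event is at least the product of the individual probabilities. The negative logarithm of each factor is at most $C(1+k_0-k)$ for $k\le k_0$, and at most $C\exp(-c2^{(k-k_0)\alpha})$ for $k>k_0$. Sum over the cubes, using $d\ge2$. ∎

Call $\chi$ a *cutoff* if it is a smooth $[0,1]$-valued function of $u$, has compact support in $(0,1)^{d_w}$, and equals one near the center. Define

$$h_\theta=\chi b_\theta-(1-\chi)\log n.$$

**Lemma 5.** *Let Assumptions 1 and 4 hold, and let $n^\kappa\le\sigma\le n^{s/d}$ for some $\kappa>0$. There is $C$, independent of the cutoff, such that with probability tending to one*
$$\log\mathcal M_n(\theta)\ge-\tfrac12\|h_\theta\|_{\mathcal H}^2-CN(\sigma)\qquad\text{for all }\theta\in\Theta_\sigma.$$

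*Proof.* On $\Theta_\sigma$, every coordinate of $F_{\theta,z}(w)$ is within $C(1+\|w\|)/\sigma$ of $1/2$. By Assumption 4, $\max_i\|W_i\|=o_P(\sigma)$. So with probability tending to one, $h_\theta(X_i)=b_\theta(X_i)$ for all $i$ and all $\theta\in\Theta_\sigma$. By convexity, $e^{h_\theta}\le e^{b_\theta}+1/n$.

Let $S$ be the set of $v$ such that $\|v\|_\infty\le1$ and, for every $k\ge0$, $|v|\le2^{k\alpha}\varepsilon$ on the slab $\{|u_1-1/2|\le2^k/\sigma\}$. By (F3), Lemma 4 and (9),
$$-\log\mathbb P(S)\le C+CN\sum_{k\geq0}2^{-k(d-1)}\le CN.$$
For $v\in S$, $E_zv^2\le C\varepsilon^2E[(1+\|W\|)^{2\alpha}|Z=z]\le C\varepsilon^2$. Since $\cosh v\le1+v^2$ for $|v|\le1$,

$$\tfrac12\{\ell_n(h_\theta+v)+\ell_n(h_\theta-v)\}\ge-\sum_i\log\int (e^{h_\theta}\cosh v)(u,Z_i)\,du\ge-Cn\varepsilon^2-2.$$

Shift by $h_\theta$ in (F2), restrict to $S$, and average over $\pm V$ as in Step 2 of the proof of Theorem 1. ∎

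**Lemma 6.** *Let Assumption 1 hold, and suppose that either*

*(i) $\Theta'$ is a fixed compact set and $\sigma=1$; or*

*(ii) $d_w=1$, $1\le\sigma\le n^{s/d}$ and $\Theta'=\{\sigma\le\xi\le2\sigma,\ \|\mu\|\le R\xi\}$.*

*Then, for large $n$ and with constants that do not depend on $\sigma$,*
$$P_0\Big(\int_{\Theta'}\mathcal M_n\,d\Pi_\Theta>e^{-cN(\sigma)}\Big)\le Ce^{-cN(\sigma)}.$$

*Proof.* Step 1 groups the densities into convex classes. Step 2 tests against the classes far from $p_0$. Step 3 shows that the other classes have little prior mass.

**Step 1.** Let $\mathcal R=[-1,1]^{d_w}\times\mathcal Z$, and let $D_\theta$ be its image under $(w,z)\mapsto(F_{\theta,z}(w),z)$. In case (i), $D_\theta$ contains a cube of fixed size. In case (ii), it is the region between two uniformly Lipschitz graphs whose separation is of order $1/\sigma$. In both cases:

- $e^{b_\theta}\ge c\sigma$ on $D_\theta$;
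- $D_\theta$ contains at least $c\sigma^{-1}r^{-d}$ disjoint cubes of side $r$, whenever $r\le c/\sigma$;
- the closed $1/\sigma$-neighborhood of $D_\theta$ in $T$ satisfies the hypothesis of Lemma 4 with $l=1/\sigma$.

On $\mathcal R$, put $G_{\theta,B}(w,z)=\log f_\theta(w|z)+B(F_{\theta,z}(w),z)$. Divide $\Theta'$ into polynomially many cells. Make them small enough that, within a cell, $D_\theta$ moves by less than $1/\sigma$, and $G_{\theta,B}$ moves by less than $\varepsilon/2$ whenever $\|B\|_{C^a}\le n$.

For each cell, apply Lemma 4, (9) and (F6) to $V$ restricted to the neighborhood of one of its sets $D_\theta$. Outside a set of prior mass at most $2e^{-N}$, the pairs $(\theta,B)$ then fall into at most $e^{C_1N}$ classes. Within each class, the functions $G_{\theta,B}$ differ by at most $7\varepsilon$.

Choose a representative $G_k$ of class $k$. Let $\mathcal C_k$ consist of all conditional densities $p$ such that

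$$p(w|z)e^{-G_k(w,z)}\le e^{14\varepsilon}\,p(w'|z)e^{-G_k(w',z)}\qquad\text{for }(w,z),(w',z)\in\mathcal R.$$

These constraints are linear in $p$, so $\mathcal C_k$ is convex. It contains every $p_{\theta,B}$ in class $k$, whatever the normalizing integral in (1) may be.

**Step 2.** Call class $k$ *far* if $\iint(\sqrt p-\sqrt{p_0})^2\rho\ge(2C_1+2)\varepsilon^2$ for all $p\in\mathcal C_k$, and *near* otherwise. The maximum $\phi$ of the tests in (F7) over the far classes has both error probabilities at most $e^{-N}$. By Fubini's theorem,

$$E\Big[(1-\phi)\int_{\Theta'}\mathcal M_n\,d\Pi_\Theta\Big]\le3e^{-N}+\text{prior mass of the near classes}.\tag{10}$$

**Step 3.** Fix $\theta$. Let $r=(K\varepsilon)^{1/\alpha}$, with $K$ a large constant. By (9), $D_\theta$ contains disjoint cubes $t_j+r(0,1)^d$, $j\le N'$, with $N'\ge c\sigma^{-1}r^{-d}=cK^{-d/\alpha}N$.

Choose $\psi\in C_c^\infty((0,1)^d)$ equal to one on a subcube $Q$ and to zero on a translate $Q+e\subset(0,1)^d$, where $e$ points along the $u_1$-axis. Let $M_j$ be the lower median, over $t\in t_j+rQ$, of
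$$(B-b_\theta)(t)-(B-b_\theta)(t+re).$$

Suppose that $(\theta,B)$ lies in a near class $k$. Then some $p\in\mathcal C_k$ has $y=\sqrt{p/p_0}$ satisfying $\int_{D_\theta}(y-1)^2dt\le C\varepsilon^2/\sigma$, in the coordinates $t=(u,z)$. On at least half of the cubes, the average of $(y-1)^2$ is therefore at most $C\varepsilon^2$. In each such cube, Chebyshev's inequality gives $|y-1|\le C\varepsilon$ at both $t$ and $t+re$, for more than half of the points $t\in t_j+rQ$. By the definition of $\mathcal C_k$, the values of $2\log y-(B-b_\theta)$ at these two points differ by at most $28\varepsilon$. Consequently,

$$|M_j|\le C_2\varepsilon\quad\text{for at least half of the indices }j,\tag{11}$$

where $C_2$ does not depend on $K$.

Put $\psi_j(t)=c_0r^\alpha\psi((t-t_j)/r)$. By scaling, and interpolation between integer Sobolev norms, $\|\sum_ja_j\psi_j\|_{\mathcal H}^2\le\sum_ja_j^2$ for a fixed small $c_0$. Hence $V$ has the law of $V'+\sum_j\zeta_j\psi_j$, where the $\zeta_j$ are independent standard normals, independent of a continuous GP $V'$.

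Given $V'$, each $M_j$ is a constant plus $c_0K\varepsilon\zeta_j$. The event (11) thus has probability at most $2^{N'}\{C_2/(c_0K)\}^{N'/2}$, which is at most $2^{-N'}$ for large $K$. The right side of (10) is therefore at most $e^{-cN}$ for some $c>0$. Markov's inequality completes the proof. ∎

### C.2. Proof of Theorem 2

Lemma 6(i) gives $\int_K\mathcal M_n\,d\Pi_\Theta\le e^{-cn^s}$ with probability tending to one. It remains to bound the posterior denominator from below.

Fix a cutoff and let $\sigma=n^\kappa$. For $\theta\in\Theta_\sigma$, the map $(u,z)\mapsto F_{\theta,z}^{-1}(u)$ and its derivatives are $O(\sigma)$ on the support of $\chi$. Assumption 4 then gives $\|h_\theta\|_{\mathcal H}\le C(\sigma^{C}+\log n)$, with $C$ independent of $\kappa$. For small $\kappa$, both $\|h_\theta\|_{\mathcal H}^2$ and $N(\sigma)$ are $o(n^s)$. By Lemma 5 and Assumption 5, $\int\mathcal M_n\,d\Pi_\Theta\ge e^{-o(n^s)}$ with probability tending to one. Taking the ratio proves the theorem. ∎

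### C.3. Proof of Theorem 3

Steps 1 and 2 locate the posterior, and Step 3 derives the inconsistency. Steps 4 and 5 prove the two refinements. Bounds that involve the data hold with probability tending to one.

**Step 1.** Let $x=\Phi^{-1}(u)$, where $\Phi$ is the standard normal distribution function. Then

$$b_\theta(u,z)=-\frac{\{\xi x+(\mu-\mu_0)'\tilde z\}^2}{2\xi_0^2}+\frac{x^2}2+\log\frac\xi{\xi_0}.$$

Fix a cutoff $\chi$ and a number $\beta>2\|\chi x^2\|_{\mathcal H}/\xi_0^2$. Define

$$\sigma_n=(n^s/\beta^2)^{1/(5-s)},\qquad L_n=\beta^2\sigma_n^4=N(\sigma_n).$$

Then $\sigma_n\asymp n^{d/(10\alpha+4d)}$, and $\sigma_n=o(n^{s/d})$ because $d\le4$. For large $n$, $\|h_\theta\|_{\mathcal H}\le\beta\sigma_n^2$ on $\Theta_{\sigma_n}$. Lemma 5 and Assumption 5 give

$$\int\mathcal M_n\,d\Pi_\Theta\ge e^{-C_0L_n},\tag{12}$$

where $C_0$ does not depend on $\chi$ or $\beta$.

**Step 2.** Let $\eta\in(0,1)$. The part of the prior support with $\xi\le\eta\sigma_n$ is covered by one compact set and $O(\log n)$ sets of type (ii) in Lemma 6, each with $\sigma\le\eta\sigma_n$. For these sets, $N(\sigma)\ge\eta^{s-1}L_n$. Choose $\eta$ so that $c\eta^{s-1}>C_0+1$, where $c$ is the constant in Lemma 6(ii). Since $L_n=o(n^s)$, Lemma 6 and (12) imply $\Pi_n(\xi>\eta\sigma_n)\to1$. This is the lower bound in Part 1.

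By (F1), $\mathbb P(\|V\|_\infty>C_3\sqrt{L_n})\le e^{-(C_0+1)L_n}$ for some $C_3$. The expected posterior numerator of any event is at most its prior probability. Markov's inequality and (12) therefore give
$$\Pi_n\big(\|B\|_\infty\le C_3\beta\sigma_n^2\big)\to1.$$
Neither $\eta$ nor $C_3$ depends on $\chi$ or $\beta$.

**Step 3.** By (1), $p_{\theta,B}\ge e^{-2\|B\|_\infty}f_\theta$. On the two events of Step 2, uniformly in $z$,

$$\log\int e^{\lambda w}p_{\theta,B}(w|z)\,dw\ge\frac{\lambda^2\xi^2}2-C\lambda\xi-2\|B\|_\infty\ge\Big(\frac{\lambda^2\eta^2}2-2C_3\beta-o(1)\Big)\sigma_n^2 .$$

The right side diverges if $\lambda>\lambda_0:=2\sqrt{C_3\beta}/\eta$. For large $n$, it follows that $m(z,\gamma)>0$ for all $z$ and all $\gamma\in\Gamma$.

The weights in (2) are finite and positive, and the coordinates of every $\tilde Z_i$ are positive almost surely. The objective in (2) is thus strictly decreasing in each coordinate of $\gamma$. Hence $\gamma_{n,r}=\bar\gamma$ for all $r\ge1$, whatever the starting value. This proves Part 2.

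**Step 4.** Suppose that $2\alpha+d_z\le4$, that is, $\alpha+d/2\le5/2$. It suffices to show that $\beta$ can be taken arbitrarily small.

Put $\chi_k(u)=\chi(\frac12+2^k(u-\frac12))$. Since $x^2$ has a double zero at $u=1/2$, scaling shows that $\chi_kx^2$ is bounded in $S^{5/2}(\mathbb R)$. It tends to zero in $L^2$, and hence weakly in $S^{5/2}(\mathbb R)$. By Mazur's lemma, finite convex combinations tend to zero in that norm, and so also in $\mathcal H$ as functions that are constant in $z$. A finite convex combination of cutoffs is a cutoff. Thus $\inf_\chi\|\chi x^2\|_{\mathcal H}=0$, which proves Part 3.

**Step 5.** Suppose that $\alpha>2$. The argument of Step 2 now gives $\Pi_n(\|B\|_{C^2}\le C\sigma_n^2)\to1$. On this event,
$$|\partial_w^2\log p_{\theta,B}|\le C\sigma_n^2/\xi^2.$$
If also $\xi>C_4\sigma_n$ with $C_4$ large, then $p_{\theta,B}(w|z)\exp\{w^2/(4\xi_0^2)\}$ is log-convex in $w$.

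Densities with this property form a convex set, because sums of log-convex functions are log-convex. The set has positive Hellinger distance from $p_0$. Otherwise a subsequence of its members would converge to $p_0$ almost everywhere, which is impossible because $p_0(w|z)\exp\{w^2/(4\xi_0^2)\}$ is strictly log-concave. By (F7) and Markov's inequality, the posterior numerator of the set is at most $e^{-cn}$. Together with (12), this gives $\Pi_n(\xi>C_4\sigma_n)\to0$ and completes Part 1. ∎
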